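# Private Subspace Recovery: Hardness, Certificates, and a Nearly Optimal Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering the subspace spanned by sensitive data is a basic step in differentially private learning. For points in general position in a $k$-dimensional subspace, $\Theta(k+L)$ points are necessary and sufficient, where $L=\ln(1/\delta)/\varepsilon$. The algorithm attaining this bound takes exponential time, and known polynomial-time algorithms use order $kL$ points. We show that the product is essentially unavoidable. First, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, polynomial-time algorithms need $k^{1-\gamma}L$ points, for every $\gamma>0$ and polynomially bounded $L$. This holds at constant $\varepsilon$ and constant success probability, and extends to private linear regression with exponentially large permitted error. Second, we identify the cause: an accurate private algorithm certifies that many rows must be trimmed from its design matrix before the rank drops. Third, we give a polynomial-time algorithm that uses $O(k+kL/\log k)$ points. Together, these results determine the polynomial-time sample complexity up to a factor $k^{o(1)}$.

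## I. Introduction

*Subspace recovery* asks for the low-dimensional linear space that contains a data set. Under differential privacy, it lets a learner pay for the intrinsic dimension of the data instead of the ambient one [1]. It is a step in private estimation of Gaussians without prior bounds on their parameters [2], [3]. It also contains noiseless linear regression, because labeled examples lie on the graph of the regression function.

Two approaches are known. Singhal and Steinke [1] test whether the subspace would survive the modification of about $L=\ln(1/\delta)/\varepsilon$ records, and release it if so. They need $O(k+L)$ records in general position, which is optimal, but they search exponentially many subspaces. Ashtiani and Liaw [2] point out this inefficiency and give a polynomial-time method, in which about $L$ disjoint groups of records vote for their spans. Each group must span the subspace, so the method needs order $kL$ records.

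These works leave open whether the additive bound can be attained in polynomial time. We show that it cannot, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Further literature is discussed in Section VI.

**Contributions.** The first contribution (Section III) is a lower bound of $k^{1-\gamma}L$ records for all polynomial-time algorithms. For example, take $\varepsilon=1$ and $\delta=2^{-k}$. Then $O(k)$ records suffice without privacy, and also with privacy and unlimited time. Privacy and efficiency together require $k^{2-o(1)}$ records. The proof uses no cryptographic or average-case assumption.

The second contribution (Section IV) connects privacy to worst-case complexity. We give a private algorithm a design matrix labeled by a random parameter. If it recovers the parameter, this is evidence that the design is far from every rank-deficient one. We prove that such evidence is NP-hard to produce for all designs in general position.

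The third contribution (Section V) is an algorithm, SpanVote, that uses $O(k+kL/r)$ records and time $4^r$ times a polynomial. For $r\approx\log k$, it improves the polynomial-time bound by a logarithmic factor. In particular, the factor $k^{-\gamma}$ in the lower bound cannot be replaced by a constant.

Proofs are in the appendices.

## II. Private Subspace Recovery: Problem Formulation

Two data sets of $n$ records are *neighbors* if they differ in one record.

**Definition 1 (Differential privacy [5]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*private* if, for all neighbors $Z,Z'$ and all events $E$,
$$\Pr[\mathcal A(Z)\in E]\le e^\varepsilon\Pr[\mathcal A(Z')\in E]+\delta .$$

Throughout,
$$0<\varepsilon\le1,\qquad 0<\delta\le\varepsilon^2/100,\qquad L=\ln(1/\delta)/\varepsilon .$$
Running time is measured in the bit length of the input, and $\log$ has base 2.

**Problem 1 (Private subspace recovery).** Records $z_1,\dots,z_n\in\mathbb Q^D$, with $n\ge k$, are *in general position in $S$* if they lie in the $k$-dimensional subspace $S$ and every $k$ of them are linearly independent. Design an algorithm that is $(\varepsilon,\delta)$-private on all inputs and, on records in general position in $S$, outputs a basis of $S$ with probability at least $1/2$.

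The lower bound holds for a less demanding task.

**Problem 2 (Coarse private regression).** Fix a polynomial $p$. The records are $(x_i,y_i)\in\mathbb Z^k\times\mathbb Z$. Let $X$ have rows $x_i$ and bit length $\langle X\rangle$. Design an $(\varepsilon,\delta)$-private algorithm with the following guarantee. If every $k$ rows of $X$ are independent and $y=X\beta$ with $\beta\in\mathbb Z^k$, then with probability at least $1/2$ its output satisfies
$$\|\hat\beta-\beta\|_\infty\le 2^{p(\langle X\rangle)}.$$

**Remark 2 (Relation between the problems).** The records of Problem 2 are in general position in the graph of $x\mapsto\langle\beta,x\rangle$. An algorithm for Problem 1 with $D=k+1$ therefore solves Problem 2 with zero error. The error allowed in Problem 2 is enormous, but it may not grow with $\|\beta\|$.

## III. Sample-Optimal Private Recovery Is NP-Hard

We begin with the quantity behind the lower bound.

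**Definition 3 (Trimming number).** For an $n\times k$ matrix $X$, let $\kappa(X)$ be the smallest number of rows whose removal leaves rank less than $k$.

If every $k$ rows are independent, then $\kappa(X)=n-k+1$, the largest possible value.

**Theorem 4 (Hardness).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $\gamma\in(0,1)$. Let $\varepsilon,\delta,n$ be functions of $k$, where $n$ is polynomially bounded and computable in time polynomial in $k$. Suppose that, for all large $k$,*
$$k\le n\le k^{1-\gamma}L .$$
*Then no randomized polynomial-time algorithm solves Problem 2 from $n$ records for all large $k$. The same holds for Problem 1, even with $D=k+1$.*

The proof has two parts. It is NP-hard, under randomized reductions, to distinguish $\kappa(X)=n-k+1$ from $\kappa(X)\le nk^{\gamma-1}/2$. By the next section, a private algorithm distinguishes the first case from $\kappa(X)\le L/2$.

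**Remark 5 (Scope).** The hard designs have independent, identically distributed rows. The theorem therefore also applies to learners that need only succeed on samples from distributions yielding general position with overwhelming probability. It does not cover learners that need only succeed on Gaussian data.

## IV. A Per-Instance Certificate from Privacy

Let $X$ be an $n\times k$ integer matrix with entries of absolute value at most $\Delta$. Let $\Delta,R\ge1$ be integers, and put
$$V=(k\Delta)^k,\qquad J=20\cdot3^n,\qquad Q=3kRVJ^2 .$$
Draw $\beta$ uniformly from $\{1,\dots,Q\}^k$. For an algorithm $\mathcal A$, define
$$\Pi(X)=\Pr\big[\|\mathcal A(X,X\beta)-\beta\|_\infty\le R\big].$$

**Theorem 6 (Certificate).** *If $\mathcal A$ is $(\varepsilon,\delta)$-private, then*
$$\Pi(X)\le\frac1{10}+\frac{\delta}{\varepsilon}\big(e^{\varepsilon\kappa(X)}-1\big).$$
*In particular, $\Pi(X)>1/5$ implies $\kappa(X)>L/2$.*

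The theorem assumes nothing about the accuracy of $\mathcal A$. Since $\log Q$ is polynomial in $\langle X\rangle$ and $\log R$, one can estimate $\Pi(X)$ efficiently whenever $\mathcal A$ is efficient.

**Remark 7 (vs. robustness arguments).** Georgiev and Hopkins [4] derive computational lower bounds from the fact that private algorithms with very high success probability tolerate outliers. At success probability $1/2$, group privacy guarantees only about $e^{-\varepsilon t}$ success after $t$ corruptions, however small $\delta$ is. Theorem 6 applies group privacy to the event of guessing a secret, as in packing arguments [6]. The reduction controls how unlikely that event is, and so recovers the factor $\ln(1/\delta)$.

## V. A Nearly Optimal Algorithm: SpanVote

In the usual voting method, each block of records casts one vote, because one record can change the block's span. SpanVote lets a block cast up to $r$ votes if it spans its subspace redundantly.

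Fix a block and a $k$-dimensional subspace $S$. Let $\operatorname{out}(S)$ be the number of the block's records outside $S$. Let $p(S)$ be the probability that a uniformly random subset of its records inside $S$ fails to span $S$. Define
$$\operatorname{sc}(S)=\min\{r,\lfloor\log(1/p(S))\rfloor\}-\operatorname{out}(S).\tag{1}$$

**Algorithm 1 (SpanVote).** Set $B=\lceil(10+20L)/(r-1)\rceil$ and $T=\lceil C2^r(r+\ln(B/\delta))\rceil$, where $C$ is a large absolute constant.

1. Split the first $8kB$ records into $B$ blocks of size $8k$.
2. In each block:
   - Draw $T$ uniformly random subsets. Their spans of dimension $k$ are the *candidates*.
   - For each candidate, estimate $p(S)$ from $T$ fresh subsets and substitute the estimate into (1).
   - If the largest estimated score is positive, give that many votes to one candidate attaining it.
3. Let $\hat S$ have the largest total, breaking ties by a fixed order. Subspaces without votes have total zero. Let $G$ be the lead of $\hat S$ over the runner-up.
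4. If $G+\operatorname{Lap}(10/\varepsilon)>10+10L$, output the reduced row echelon basis of $\hat S$. Otherwise output $\bot$.

Steps 3 and 4 are the standard stability test [7], [8]. Candidates are generated as in RANSAC [9]. The new element is the score (1).

**Theorem 8 (Time and sample tradeoff).** *For every integer $2\le r\le k$, SpanVote is $(\varepsilon,\delta)$-private and runs in time $4^r$ times a polynomial in the input length. It solves Problem 1 with probability at least $1-\delta$ from $8kB=O(k+kL/r)$ records.*

**Remark 9 (Choice of $r$).** Taking $r=k$ recovers the optimal $O(k+L)$ bound of [1]. Taking $r=\lceil\log k\rceil$ gives $O(k+kL/\log k)$ in polynomial time. Thus $O(k)$ records suffice efficiently when $\varepsilon$ is constant and $\delta$ is inverse polynomial in $k$.

## VI. Related Work

### A. Private subspaces and linear algebra

The closest works are [1] and [2]. Approximate subspace recovery under spectral gaps is studied in [1], [3], [10]. Kaplan et al. [11] give efficient private algorithms for spans and linear systems without a general position assumption, at the price of discarding polynomially many records.

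### B. The computational cost of privacy

Cryptographic assumptions give hardness for private synthetic data [12] and private PAC learning [13]. Georgiev and Hopkins [4] obtain gaps for sparse mean estimation and for learning parities through the connection in Remark 7. Theorem 4 holds at constant success probability, assumes only worst-case hardness, and is tight in the exponent.

### C. Degeneracy and sparse vectors

Khachiyan [14] proved that detecting a failure of general position is NP-hard. Hardt and Moitra [15] proved hardness of robust subspace recovery under the Small Set Expansion hypothesis. Inapproximability of sparse solutions and of sparse vectors in subspaces is studied in [16], [17]. The recent preprint [18] addresses the approximation factors of the shortest vector and minimum distance problems. Lemma 10 below may overlap with it, and we claim no priority for that lemma.

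We prove the lemma in full. The use of consistent signed combinations of local assignments, with recursive encoding, follows Dinur, Kindler, Raz and Safra [19]. We combine it with the expanders of Guruswami, Umans and Vadhan [20], whose linear form was noted by Cheraghchi [21].

## VII. Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the dimension and the privacy scale essentially multiply in the sample complexity of efficient private subspace recovery. Without a time limit, they add. The remaining gap is between $kL/k^{o(1)}$ and $O(k+kL/\log k)$. It matters most when $L$ is polylogarithmic in $k$, where Theorem 4 gives nothing beyond the trivial bound $n\ge k$.

## Appendix I. Proof of Theorem 4

We use the following lemma, proved in Appendix IV. The *weight* of a vector is its number of nonzero entries.

**Lemma 10.** *For every rational $\zeta\in(0,1)$, there are an integer $c\ge1$ and a deterministic polynomial-time algorithm with the following property. Given a 3-CNF formula with $N$ variables and at most $N$ clauses, $N$ large, it outputs an integer basis of a subspace $W\subseteq\mathbb R^M$, where $M=N^c$, such that:*

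- *if the formula is satisfiable, some nonzero vector of $W$ has weight at most $M^\zeta$;*
- *otherwise, every nonzero vector of $W$ has weight at least $M^{1-\zeta}$.*

Any formula can be brought to this form by adding unused variables.

**The design.** Apply the lemma with $\zeta\le\gamma/3$. Let the columns of $X_0\in\mathbb Z^{M\times w}$ be the basis. Put
$$k=2M,\qquad n=n(k),\qquad s=\lceil M^\zeta\ln(32n^2)\rceil,\qquad Q_0=(4n)^k .$$
Draw $F\in\mathbb Z^{n\times M}$ with independent rows $\sum_{j=1}^s c_je_{i_j}$. Here $e_i$ is the $i$-th unit vector, the $i_j$ are uniform in $[M]$, and the $c_j$ are uniform in $[Q_0]$, all independently. Draw $F'$ uniformly from $[Q_0]^{n\times(k-w)}$, and set
$$X=[\,FX_0\mid F'\,].$$

**Unsatisfiable formulas give general position.** Fix a nonzero $u\in W$ and a random row $f$ of $F$. All $s$ positions miss the support of $u$ with probability at most $e^{-sM^{-\zeta}}$. If some position hits it, then, given the other coefficients, at most one value of its coefficient makes $\langle f,u\rangle$ zero. Hence
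$$\Pr[\langle f,u\rangle=0]\le\frac1{32n^2}+\frac1{Q_0}\le(4n)^{-2}.\tag{2}$$

Fix $k$ row indices and expose these rows of $FX_0$ in order. A row *fails* if the preceding rows have rank less than $w$ and it does not increase the rank. Apply (2) to $u=X_0v$, where $v\ne0$ is annihilated by the preceding rows. This bounds the conditional probability of failure by $(4n)^{-2}$.

If the final rank is below $w\le k/2$, then at least $k/2$ rows fail. This has probability at most $2^k(4n)^{-k}$. By a union bound, every $k$ rows of $FX_0$ have rank $w$, except with probability $2^{-k}$.

In that case, each $k\times k$ minor of $X$ is a nonzero polynomial in the entries of $F'$, because $w$ independent columns can be completed to a basis. Its degree is at most $k$. By the Schwartz–Zippel lemma, some minor vanishes with probability at most $n^kk/Q_0=k4^{-k}$. So every $k$ rows of $X$ are independent with probability at least $0.99$.

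**Satisfiable formulas give a small trimming number.** Let $u=X_0v\ne0$ have weight at most $M^\zeta$. The matrix $X$ maps the nonzero vector $(v,0)$ to $Fu$, whose expected weight is at most $nsM^{\zeta-1}$. By Markov's inequality, with probability at least $0.99$,
$$\kappa(X)\le100\,nsM^{\zeta-1}=O(nk^{2\zeta-1}\log n)\le\tfrac12nk^{\gamma-1}\le L/2$$
for large $k$.

**The decision procedure.** Suppose that $\mathcal A$ solves Problem 2 in polynomial time. Construct $X$, let $R=\lceil2^{p(\langle X\rangle)}\rceil$, and draw $\beta$ as in Section IV. Report "unsatisfiable" if $\mathcal A(X,X\beta)$ is within $R$ of $\beta$. All numbers have polynomial bit length.

For an unsatisfiable formula, this report has probability at least $0.99/2$. For a satisfiable formula, Theorem 6 bounds its probability by $0.01+1/5$. Repetition separates the two cases, so 3-SAT is in BPP. The claim for Problem 1 follows from Remark 2. ∎

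## Appendix II. Proof of Theorem 6

Write $\kappa=\kappa(X)$. Replace $\kappa$ rows of $X$ by zero to obtain a matrix $X'$ of rank less than $k$. Cramer's rule gives a nonzero integer vector $v$ with $X'v=0$ and $\|v\|_\infty\le V$. Define $\Pi(X')$ using the same $Q$ and $R$.

For $j\in[J]$, let $\beta_j=\beta+3Rjv$. The laws of $\beta_j$ and $\beta$ have total variation distance at most $3kRJV/Q=1/J$. Also, $X'\beta_j=X'\beta$. Therefore each event
$$\|\mathcal A(X',X'\beta)-\beta_j\|_\infty\le R$$
has probability at least $\Pi(X')-1/J$. These $J$ events are disjoint, since $\|v\|_\infty\ge1$. Thus $\Pi(X')\le2/J$.

For each fixed $\beta$, the data sets $(X,X\beta)$ and $(X',X'\beta)$ differ in at most $\kappa$ records. Applying Definition 1 $\kappa$ times and averaging over $\beta$ gives
$$\Pi(X)\le e^{\varepsilon\kappa}\frac2J+\delta\,\frac{e^{\varepsilon\kappa}-1}{e^\varepsilon-1}.$$
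The first term is at most $1/10$, because $e^{\varepsilon\kappa}\le3^n$. Since $e^\varepsilon-1\ge\varepsilon$, the stated inequality follows. If $\kappa\le L/2$, the second term is at most $\sqrt\delta/\varepsilon\le1/10$. ∎

## Appendix III. Proof of Theorem 8

**A block has at most one positive score.** Let $S\ne S'$ have dimension $k$. A subset of the records in $S$ that avoids all records outside $S'$ lies in $S\cap S'$, so it does not span $S$. Thus $p(S)\ge2^{-\operatorname{out}(S')}$, and $\operatorname{sc}(S)\le\operatorname{out}(S')-\operatorname{out}(S)$. By symmetry,
$$\operatorname{sc}(S)+\operatorname{sc}(S')\le0.\tag{3}$$
The *ideal vote vector* $g(S)=\max\{0,\operatorname{sc}(S)\}$ therefore has at most one nonzero entry.

**Ideal votes have bounded sensitivity.** Suppose that one record changes. Let $p^-(S)$ be the failure probability with that record deleted. Before and after the change, $p^-(S)/2\le p(S)\le p^-(S)$. Each of the two terms in (1) therefore changes by at most 1. Hence $g$ changes by at most 4 in $\ell_1$.

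**Actual votes are close to ideal votes.** If $\operatorname{sc}(S)>1$, then $p(S)\le1/2$ and $\operatorname{out}(S)\le r-1$. A random subset of the block then spans exactly $S$ with probability
$$2^{-\operatorname{out}(S)}(1-p(S))\ge2^{-r}.$$
So $S$ is a candidate except with probability $e^{-T2^{-r}}$.

For each candidate, let $\hat p$ be the estimate of $p=p(S)$. By Chernoff bounds, $\max\{\hat p,2^{-r}\}$ is within a factor 2 of $\max\{p,2^{-r}\}$, except with probability $2e^{-T2^{-r}/8}$. When this holds, the estimated score is within 1 of the true score.

Call the block *accurate* if none of these exceptions occurs. For large $C$, a block is accurate except with probability $\delta/(40B)$.

Let $\hat g$ be the vote vector of an accurate block. If some $S$ has score above 1, then (3) shows that the block votes for $S$, and $\|\hat g-g\|_1\le1$. Otherwise, $\|g\|_1\le1$ and $\|\hat g\|_1\le2$. In both cases, $\|\hat g-g\|_1\le3$.

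**Privacy.** Run the algorithm on two neighbors, using the same coins in all unchanged blocks. Except with probability $\delta/20$, the changed block is accurate in both runs. Fix such coins for Step 2. The vectors of totals then differ by at most $3+4+3=10$ in $\ell_1$.

If the two leaders agree, the leads differ by at most 10, and the Laplace noise makes the outputs $(\varepsilon,0)$-indistinguishable. Here we use that the output basis depends only on the subspace. If the leaders differ, both leads are at most 10, and each run outputs $\bot$ except with probability $\delta/2$. Averaging over the coins gives $(\varepsilon,0.55\delta)$-privacy.

Step 4 is a single biased coin toss. Approximating its bias within $\delta/10$ takes polynomial time and adds at most $(1+e)\delta/10<0.4\delta$ to the second privacy parameter.

**Accuracy and time.** Suppose that the records are in general position in $S$. In each block, $\operatorname{out}(S)=0$, and Hoeffding's inequality gives
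$$p(S)=\Pr[\operatorname{Bin}(8k,\tfrac12)<k]\le e^{-9k/4}\le2^{-r}.$$
Thus $\operatorname{sc}(S)=r>1$. If all blocks are accurate, $S$ leads by at least $B(r-1)\ge10+20L$. The total failure probability is at most $\delta/40+\delta/2+\delta/10<\delta$.

The algorithm performs $O(BT^2)$ polynomial-time linear algebra computations. Since $\ln(1/\delta)\le L\le n$, the time bound follows. ∎

## Appendix IV. Proof of Lemma 10

We first write the formula as linear constraints on a function of $N$-bit strings. We then repeatedly replace long strings by families of short hashes. At the end, the strings are short enough for the linear system to be written down.

### A. Networks

A *measure* on a finite set is any real function on it, with signs allowed. Its *atoms* are the points of nonzero mass, and $|\mu|$ is their number. The pushforward is $f_*\mu(v)=\sum_{f(x)=v}\mu(x)$. Counting the fibers that contain exactly one atom gives
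$$2|f(\operatorname{supp}\mu)|-|\mu|\le|f_*\mu|\le|\mu|.\tag{4}$$

A *gate* on $\mathbb F_2^\ell$ replaces three fixed coordinates by a function of those coordinates. A *network of width $\ell$* is a directed multigraph, with loops allowed, whose edges carry gates. Its *size* is its number of nodes and edges.

- A *labeling* assigns strings $x_z$ to the nodes so that $g(x_z)=x_{z'}$ for every edge $z\to z'$ with gate $g$.
- A *flow* assigns measures $\mu_z$ on $\mathbb F_2^\ell$ so that $g_*\mu_z=\mu_{z'}$ for every such edge.
- The network is *$K$-free* if zero is the only flow with $|\mu_z|\le K$ at every node.

Adding unused coordinates preserves the existence of a labeling. It also preserves $K$-freeness, because fixing their values in a flow gives a flow of the original network.

A formula gives a network of width $N$ with one node and one loop per clause. The gate sends falsifying patterns of the clause to a satisfying pattern and fixes the others. Labelings are satisfying assignments. A flow is supported in the image of every gate, hence on satisfying assignments. For an unsatisfiable formula, the network is therefore $K$-free for every $K$.

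### B. Lossless hashing

Put $\alpha=\zeta/5$. From here on, implicit constants depend only on $\alpha$. Let $\lambda$ be a large integer and $H=2^\lambda$.

A family of maps $(f_y)_{y\in Y}$ is *$\eta$-lossless* if $\mathbb E_y|f_y(S)|\ge(1-\eta)|S|$ whenever $|S|\le H$. By (4), such a family satisfies $\mathbb E_y|f_{y*}\mu|\ge(1-2\eta)|\mu|$ whenever $|\mu|\le H$.

**Theorem 11 ([20, Theorem 3.3]).** *Let $\Phi$ be irreducible of degree $d$ over $\mathbb F_q$, and let $h,t$ be positive integers. For polynomials $f$ of degree less than $d$ and $y\in\mathbb F_q$, define*
$$\Gamma_y(f)=\big((f^{h^i}\bmod\Phi)(y)\big)_{0\le i<t}.$$
*Every set $S$ of at most $h^t$ such polynomials satisfies*
$$\sum_y|\Gamma_y(S)|\ge\big(q-(d-1)(h-1)t\big)|S|.$$

When $h$ and $q$ are powers of two, each $\Gamma_y$ is $\mathbb F_2$-linear, and $\Phi$ can be found in deterministic polynomial time [22].

**Lemma 12.** *Given integers $a\ge1$ and $P\ge\max\{a,\lambda\}$, one can compute in time $P^{O(1)}$ a family of matrices $A_y\in\mathbb F_2^{m\times a}$, where $m\le(1+\alpha)\lambda+O(\log P)$, such that the maps $(o,x)\mapsto o+A_yx$ are $1/P$-lossless. Setting $o=0$ shows the same for $x\mapsto A_yx$.*

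*Proof.* Let $h$ be the least power of two with $h\ge P^{5/\alpha}$, and $q$ the least power of two with $q\ge hP^4$. Put
$$d=2P+2,\qquad t=\lceil\lambda/\log h\rceil,\qquad m=(t+1)\log q.$$
Then $h^t\ge H$ and $dht/q\le1/P$, so $(\Gamma_y)$ is $1/P$-lossless. Since $q\le h^{1+\alpha}$, the bound on $m$ holds. The domain of $\Gamma_y$ has binary dimension $d\log q\ge m+a$.

We choose $m$ vectors whose images span $\operatorname{im}\Gamma_y$ for every $y$. Let $c_y$ be the codimension, in $\operatorname{im}\Gamma_y$, of the span obtained so far. A uniformly random next vector leaves $c_y$ unchanged with probability $2^{-c_y}$ and otherwise lowers it by one. This halves the expectation of $\sum_y(2^{c_y}-1)$.

The method of conditional expectations finds a vector that does at least as well, with the conditional probabilities computed by Gaussian elimination. The sum starts below $q^{t+1}=2^m$, so it is zero after $m$ steps.

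Let $O$ be an $m$-dimensional subspace containing these vectors. Let $O'$ be an $a$-dimensional subspace with $O\cap O'=0$. Choose linear maps $A_y:O'\to O$ with $\Gamma_yA_yx=\Gamma_yx$. Then $o+A_yx$ determines $\Gamma_y(o+x)$, which proves losslessness. ∎

**Lemma 13.** *If $(f_y)$ is $\eta$-lossless, then the maps*
$$(x_0,x_1,\dots,x_p)\mapsto(x_0,f_y(x_1),\dots,f_y(x_p))$$
*are $p\eta$-lossless, where $x_0$ ranges over any finite set.*

*Proof.* Let $|S|\le H$, and fix $j\in[p]$. Group the members of $S$ by $(x_0,\dots,x_{j-1})$. Within a group, let $w(x)$ count the members with $x_j=x$. In each fiber of $f_y$, select a value maximizing $w$. Mark the members whose $x_j$ is not selected.

The number left unmarked in the group is $\sum_{i\ge1}|f_y(\{x:w(x)\ge i\})|$. Its expectation is at least $1-\eta$ times the size of the group. Summing over groups and over $j$, at most $p\eta|S|$ members are marked in expectation. Two members that are never marked have different images, as their first differing coordinate shows. ∎

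### C. Sketches and gluing

Let $\Omega=O\oplus\mathbb F_2^\ell$, where $O$ is a binary vector space, and write its points as $\omega=(o,x)$. A *view* is a subspace $V$ of linear forms on $\Omega$. We often specify a view by listing spanning forms.

A *value* of $V$ is an element of its dual. A point $\omega$ has a value $V(\omega)$, and values restrict to smaller views. A set of coordinates of $x$ also denotes the view it spans. Let $E$ be the view spanned by all coordinates of $x$.

Consider the following data:

- a family $\mathcal B$ of sets of coordinates of $x$;
- *roots* $R_\sigma$, which are views indexed by seeds $\sigma\in Y^b$;
- views $U_{\sigma,i}\supseteq R_\sigma$ for $i\in[b]$, where $U_{\sigma,i}$ does not depend on $\sigma_i$.

The *charts* are the views $U_{\sigma,i}+B$ with $B\in\mathcal B$. A *local family* $\mu$ assigns a measure to the values of each chart, so that any two have the same pushforward to their intersection. It thus defines $\mu_V$ for every view $V$ contained in a chart. It is *$K$-sparse* if all its measures have at most $K$ atoms.

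Every measure on $\Omega$ induces a local family, denoted by the same letter. Put
$$s(\mu)=\mathbb E_\sigma|\mu_{R_\sigma}|,\qquad\theta=\frac1{20b^2|\mathcal B|}.$$

The data form a *sketch* if:

- **(S1)** Every three coordinates lie in some $B\in\mathcal B$.
- **(S2)** $R_\sigma$ is spanned by the coordinates of $o+F_\sigma x$, for a linear map $F_\sigma$. Also, $U_{\sigma,i}\cap E$ is spanned by the spaces $U_{\sigma,i}\cap B$, $B\in\mathcal B$.
- **(S3)** Every $H$-sparse local family satisfies $\mathbb E_\sigma|\mu_{U_{\sigma,i}+B}|\le(1+\theta)s(\mu)$, for all $i$ and $B$.
- **(S4)** Every measure $\nu$ on $\Omega$ with $|\nu|\le H$ satisfies $|\nu|\le2s(\nu)$.

**Lemma 14 (Gluing).** *Let $9K\le H$. Every $K$-sparse local family of a sketch is induced by a measure on $\Omega$ with at most $4K$ atoms.*

*Proof.* We first prove a claim: if $\mu$ is $5K$-sparse and $s(\mu)>0$, then some $\nu'$ with $|\nu'|\le5K$ satisfies $s(\mu-\nu')<s(\mu)$.

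*Decoding from a view $U=U_{\sigma,i}$.* Call an atom $w$ of $\mu_U$ *simple* if, for each $B$, exactly one atom of $\mu_{U+B}$ restricts to $w$. That atom assigns values to the coordinates in $B$. Different sets $B$ agree on a common coordinate $j$, because both push forward to $\mu_{U+\{j\}}$. By (S1), we obtain a full string $x$.

The values $w$ and $x$ agree on every $U\cap B$, hence on $U\cap E$ by (S2). Also, $U+E$ contains all forms. So there is a unique point $\omega(w)=(o,x)$ with $U(\omega(w))=w$. Define
$$\nu_U=\sum_{w\text{ simple}}\mu_U(w)\,\mathbf 1_{\omega(w)}.$$
This measure does not depend on $\sigma_i$.

*Decoding from a root.* Call an atom $v$ of $\mu_{R_\sigma}$ *clean* if, for all $i$ and $B$, exactly one atom of $\mu_{U_{\sigma,i}+B}$ restricts to $v$. Then, for each $i$, exactly one atom $w_i$ of $\mu_{U_{\sigma,i}}$ restricts to $v$. It is simple and has the same mass as $v$.

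The point $\omega(w_i)$ does not depend on $i$. Indeed, each $x_j$ is read from the unique atom of $\mu_{R_\sigma+\{j\}}$ over $v$, and $v$ and $x$ determine $o$. Let $\nu_\sigma$ place the mass of each clean atom at its decoded point. Then $|\nu_\sigma|\le5K$.

*Comparing the decodings.* Put
$$D_\sigma=\sum_{i,B}\big(|\mu_{U_{\sigma,i}+B}|-|\mu_{R_\sigma}|\big).$$
Every root atom has at least one atom above it in each of these charts. Hence every summand is nonnegative, and at most $D_\sigma$ root atoms are not clean. Moreover, $|\mu_{U_{\sigma,i}}|\le|\mu_{R_\sigma}|+D_\sigma$. So at most $2D_\sigma$ atoms of $\mu_{U_{\sigma,i}}$ do not lie over a clean atom. Therefore
$$|\mu_{R_\sigma}-R_{\sigma*}\nu_\sigma|\le D_\sigma,\qquad|\nu_{U_{\sigma,i}}-\nu_\sigma|\le2D_\sigma .$$

If $\sigma$ and $\tau$ differ only in coordinate $i$, then $U_{\sigma,i}=U_{\tau,i}$, and so $|\nu_\sigma-\nu_\tau|\le2D_\sigma+2D_\tau$.

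Now take independent uniform seeds $\sigma,\tau$, and change one into the other a coordinate at a time. Each intermediate seed is uniform. By (S3),
$$\mathbb E_\sigma\,s(\mu-\nu_\sigma)\le\mathbb E D_\tau+\mathbb E|\nu_\sigma-\nu_\tau|\le(4b+1)\,b|\mathcal B|\,\theta\,s(\mu)\le s(\mu)/4 .$$
This proves the claim.

*Exactness.* Let $\mu$ be $K$-sparse. Among measures with $|\nu|\le4K$, choose one minimizing $s(\mu-\nu)$. A minimizer exists because $s$ takes finitely many values, and the minimum is at most $s(\mu)\le K$.

Suppose that the minimum is positive. The claim, applied to $\mu-\nu$, gives $\nu'$ with $s(\mu-\nu-\nu')<s(\mu-\nu)$ and $|\nu+\nu'|\le9K$. Then
$$s(\nu+\nu')\le s(\mu)+s(\mu-\nu-\nu')\le2K.$$
By (S4), $|\nu+\nu'|\le4K$, contradicting minimality. Thus $s(\mu-\nu)=0$, and (S3) shows that $\mu-\nu$ vanishes on every chart. ∎

### D. Two sketches

Both sketches use Lemma 12 with $P=(\ell\lambda)^5$ and a length $a\le\ell$ specified below. Thus
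$$m\le(1+\alpha)\lambda+O(\log(\ell\lambda)).\tag{5}$$

A *hashing step* applies one of the two maps of Lemma 12, with a common uniform seed $y$, to at most $m+a+3$ components of a tuple. It keeps the other components. Suppose that a measure has at most $H$ atoms and does not depend on $y$. By Lemma 13 and (4), its expected number of atoms after the step is at least $\rho$ times the original number, where
$$\rho=1-2(m+a+3)/P .$$

In both sketches, $b=O(1)$ and $|\mathcal B|=O(\ell^2)$. For large $\lambda$, we therefore have $\rho^{b+2}\ge1/(1+\theta)\ge1/2$. Given an $H$-sparse local family, write $[V]=\mathbb E_\sigma|\mu_V|$ for a view $V$ depending on the seed.

**The matrix sketch.** Let $a=\lceil\sqrt\ell\rceil\ge3$. Pad $x$ to an $a\times a$ matrix $Z$, and let $o$ be an $m\times m$ matrix. Take $b=2$, $\sigma=(y,y')$, and
$$R=o+A_yZA_{y'}^\top,\qquad U_1=(o,\ ZA_{y'}^\top),\qquad U_2=(o,\ A_yZ).$$
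Let $\mathcal B$ consist of the unions of three rows and the unions of three columns. Charts have dimension at most $m^2+(m+3)a$.

Property (S1) is clear. Property (S2) holds because each entry of $ZA_{y'}^\top$ involves one row of $Z$, and each entry of $A_yZ$ involves one column.

For (S3), let $B$ be three rows, forming the submatrix $Z_B$.

1. The view $U_1$ does not depend on $y$. Hashing its $m$ pairs of columns with $y$ gives $R$. Hence $\rho[U_1]\le[R]$.
2. The view $U_2+B=(o,A_yZ,Z_B)$ does not depend on $y'$. Hashing the rows of its last two components with $y'$ gives $(o,A_yZA_{y'}^\top,Z_BA_{y'}^\top)$, which is contained in $U_1$. Hence $\rho[U_2+B]\le[U_1]$.
3. The view $U_1+B$ does not depend on $y$. Hashing as in item 1 gives $R+B\subseteq U_2+B$. Hence $\rho[U_1+B]\le[U_2+B]$.

Thus $[U_i+B]\le\rho^{-3}[R]$ for $i=1,2$. Transposition handles columns. For (S4), the root is obtained from $(o,Z)$ by two hashing steps, first with $y'$ and then with $y$.

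**The block sketch.** Let $b=\lceil4/\alpha\rceil$ and $a=\lceil\ell/b\rceil$. Pad $x$ to $b$ blocks $x_j\in\mathbb F_2^a$, and let $o\in\mathbb F_2^m$. For $I\subseteq[b]$, define
$$V_I=\Big(o+\sum_{j\notin I}A_{\sigma_j}x_j,\ (x_j)_{j\in I}\Big).$$
Take $R=V_\emptyset$ and $U_i=V_{\{i\}}$. Let $\mathcal B$ consist of the unions of three blocks. Every chart is some $V_I$ with $|I|\le4$, and has dimension at most $m+4a$.

Property (S1) is clear, and (S2) holds because $U_i\cap E$ is spanned by block $i$. For $j\in I$, the view $V_I$ does not depend on $\sigma_j$, and one hashing step turns it into $V_{I\setminus\{j\}}$. At most four steps give (S3). Since $V_{[b]}$ contains all forms, $b$ steps give (S4).

### E. Shrinking a network

**Lemma 15.** *Let $\mathcal N$ be a network of width $\ell$. Take either sketch, and let $\ell'$ be its bound on the dimension of charts. One can construct a network $\mathcal N'$ of width $\ell'$, whose size is at most $(\ell\lambda)^{O(1)}$ times that of $\mathcal N$, in time polynomial in this size bound, such that:*

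- *if $\mathcal N$ has a labeling, so does $\mathcal N'$;*
- *if $\mathcal N$ is $4K$-free and $9K\le H$, then $\mathcal N'$ is $K$-free.*

*Proof.* Pad $\mathcal N$ as the sketch requires. For each node $z$, create a node $(z,V)$ for every view $V$ that is a chart, a root, or an intersection of two charts. Choose a basis of $V$ and write its values as $\ell'$-bit strings, padded with zeros. Add the following edges:

1. At each node, a loop that sets the padding to zero.
2. From $(z,V)$ to $(z,V')$, the restriction map, whenever $V$ is a chart containing $V'$.
3. For each old edge $z\to z'$ with gate $g$, and each seed $\sigma$, an edge from $(z,U_{\sigma,1}+B)$ to $(z',R_\sigma)$. Here $B$ contains the coordinates of $g$, and the edge computes
$$R_\sigma(o,g(x))=R_\sigma(o,x)+F_\sigma(g(x)-x).$$

The first two kinds of map are linear. The third is a linear map that extracts the root value and three bits, followed by a gate and another linear map. By Gaussian elimination, every linear map of $\mathbb F_2^{\ell'}$ is a product of $O(\ell'^2)$ gates. Replace each edge by the corresponding path. There are $(\ell\lambda)^{O(1)}$ charts, which gives the size bound.

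A labeling $(x_z)$ of $\mathcal N$ gives the labels $V(0,x_z)$, which extend along the paths.

Now take a flow of $\mathcal N'$ with at most $K$ atoms per node. For each $z$, the first two kinds of edge make its measures a local family. By Lemma 14, this family is induced by a measure $\nu_z$ on $\Omega$ with at most $4K$ atoms.

For an old edge $z\to z'$, the third kind of edge says that $(\mathrm{id}\times g)_*\nu_z-\nu_{z'}$ has zero pushforward to every root. This measure has at most $8K$ atoms, so it is zero by (S4).

Thus, for each fixed $o$, the measures $\nu_z(o,\cdot)$ form a flow of $\mathcal N$ with at most $4K$ atoms per node. They all vanish. Hence the given flow vanishes at every $(z,V)$, and therefore along every path. ∎

### F. Iteration

Let $M=N^c$, with $c$ chosen below. Put $K=\lceil M^{1-\zeta}\rceil$ and $\lambda=\lceil\log(KN)\rceil$. Start from the network of the formula. In what follows, $N$ is large in terms of $c$ and $\alpha$, while implicit constants do not depend on $c$.

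*First phase.* While $\ell>\lambda^8$, apply Lemma 15 with the matrix sketch. Since $\ell\le N\le2^\lambda$, (5) gives $m=O(\lambda)$. The new width is
$$O(\lambda^2+\lambda\sqrt\ell)\le\ell^{3/4}.$$
There are $O(\log\log N)$ rounds. Each multiplies the size by $\ell^{O(1)}$. The logarithms of the widths decrease geometrically, so the total factor is $N^{O(1)}$.

*Second phase.* Now $\ell\le\lambda^8$. By (5), the block sketch gives new width at most $(1+2\alpha)\lambda+\alpha\ell$. The fixed point of this recurrence is at most $(1+4\alpha)\lambda$, since $\alpha\le1/4$. After $O(\log\lambda)$ rounds, the width is at most
$$(1+5\alpha)\lambda=(1+\zeta)\lambda.$$
These rounds multiply the size by $\lambda^{O(\log\lambda)}\le N$.

The total number of rounds is $T=O(\log\log N)$. Hence $9\cdot4^TK\le KN\le H$, and Lemma 15 applies at every round. The final network has a labeling if the formula is satisfiable, and is $K$-free otherwise. Its size is at most $N^{c_0}$, where $c_0$ does not depend on $c$.

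Its flows are the solutions of an explicit homogeneous linear system with integer coefficients. The number of unknowns is at most
$$N^{c_0}(2KN)^{1+\zeta}\le16N^{c_0+2}M^{1-\zeta^2}.$$
For $c=\lceil(c_0+3)/\zeta^2\rceil$, this is at most $M$. Let $W$ be the solution space, padded with zero coordinates to length $M$. An integer basis is computable in polynomial time.

A labeling gives a nonzero flow with one atom per node, so its weight is at most $N^{c_0}\le M^\zeta$. If the network is $K$-free, every nonzero flow has weight greater than $K\ge M^{1-\zeta}$. ∎
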